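\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\boxtimes}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\poly}{\mathsf{poly}}

\title{A Computational Obstruction to Layerwise Equivariance\\ in $G$-Invariant Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $G$-invariant ReLU network with one hidden layer can be rewritten with equivariant layers at almost no cost. For deep networks, the familiar obstruction to such a rewriting is blindness: small layerwise equivariant networks ($G$-CNNs) cannot tell certain inputs apart. We ask whether this is the only obstruction. Given any Boolean circuit, we encode its runs as edge-labelled graphs with three properties. A small invariant network of constant depth reads the \emph{input} of the circuit from the graph. A small $G$-CNN on triples of vertices recognizes the valid encodings among all graphs and reads the \emph{output}. Finally, every $G$-CNN below an exponential size threshold, whatever its depth, activations and hidden representations, can be simulated from the output alone with quadratic overhead. The construction multiplies sign twists by a cohomological product. We deduce that blindness is the only obstruction if and only if every disjoint pair of $\NP/\poly$ sets can be separated by polynomial-size circuits. Thus, unless factoring is easy, there are small invariant networks that third-order $G$-CNNs express exactly but that no small $G$-CNN approximates. No such gap exists for abelian groups. The construction also addresses two problems of Otto: inverting the Weisfeiler--Leman invariant is $\NP$-hard from three variables on, and fixed-point logic with counting captures the Weisfeiler--Leman-invariant part of polynomial time exactly when all disjoint $\NP$ pairs are separable in polynomial time.
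\end{abstract}

\section{Introduction}
\label{sec:intro}

The standard way to make a neural network invariant under a finite group $G$ is to make each layer equivariant. The result is a $G$-CNN~\cite{kt}. Agrawal and Ostrowski~\cite{ao22} showed that for shallow ReLU networks there is essentially no other way: in canonical form, the hidden neurons of every invariant network carry a signed permutation representation of $G$. They raised two concerns about deep networks. The best invariant architecture for a problem might not be a $G$-CNN. Moreover, knowing that an architecture can express a target in the limit might say little about whether it is a good architecture for that target.

One way for $G$-CNNs to lose is well understood. There are nonisomorphic graphs that are easy to distinguish but that all small symmetric circuits confuse~\cite{cfi,ad,dw}. Accordingly, equivariant architectures are usually ranked by their \emph{separation power}, and with a fully connected head they approximate every continuous function that this power permits~\cite{pacini}. This suggests that the shallow theorem survives in a corrected form:
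\begin{quote}
Suppose that a small unconstrained network computes an invariant function, and that the features of a small $G$-CNN determine it. Does a small $G$-CNN compute it?
\end{quote}
A positive answer would reduce the expressivity side of architecture design to separation power. The known evidence points this way. The answer is positive at the level of colour refinement~\cite{otto}, and recent work obtains nearly linear overhead for sets and for Weisfeiler--Leman-invariant targets on graphs~\cite{cost}. Several invariant architectures also attain the approximation rates of unconstrained networks~\cite{siegel}.

Our main result is Thm.~\ref{thm:main}. It shows that a graph can prove to a $G$-CNN that it contains a solution of a system of equations, while giving the $G$-CNN no help in finding that solution. An invariant network that is not layerwise equivariant simply reads the solution off. The theorem is unconditional. The proof of validity is the essential part: because of it, the features of the $G$-CNN can determine the target on \emph{all} graphs, with no promise on the input.

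We then prove Thm.~\ref{thm:equiv}, which shows that the question above is equivalent to the separability of disjoint $\NP/\poly$ pairs. The answer is therefore negative if injective one-way functions exist, or if factoring is hard (Cor.~\ref{cor:factor}). The equivalence also shows that a complexity assumption cannot be avoided. For abelian groups the answer is positive without assumptions (Prop.~\ref{prop:abelian}).

The closest earlier work is that of Otto~\cite{otto}. He showed that a structure can be rebuilt in polynomial time from its invariant in two-variable counting logic. He asked whether this holds with more variables, and whether fixed-point logic with counting defines every polynomial-time property that these invariants determine. Corollary~\ref{cor:logic} reduces both questions exactly to standard complexity hypotheses; to our knowledge both were open. On the neural side, B\"okman and Kahl~\cite{bk} and Chen et al.~\cite{chen} give small examples in which layerwise equivariance fails or costs extra neurons, and Shahverdi et al.~\cite{shah} derive it from identifiability.

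Several ingredients are borrowed. Hiding a bit in the total twist of a graph is due to Cai, F\"urer and Immerman~\cite{cfi}, and moving the twist like a robber evading cops is due to Dawar and Richerby~\cite{dr}. Supports of gates are a standard tool for symmetric circuits~\cite{ad,dw}. The pattern of committing to bits and proving relations between them comes from zero-knowledge proofs~\cite{gmw}, and multiplying two shared bits through all pairs of their shares comes from private circuits~\cite{isw}. What we add is a way to certify such a product by the isomorphism type of a graph, together with a simulator that works without access to any valid graph.

Section~\ref{sec:twists} sets up the algebra of twists. Section~\ref{sec:cost} turns twists into graphs and states the two theorems. Examples follow in Sec.~\ref{sec:examples}, further consequences in Sec.~\ref{sec:remarks}, and open problems in Sec.~\ref{sec:conclusion}. The proofs are in the supplementary material.

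\section{Twists and their products}
\label{sec:twists}

\subsection{Preliminaries}
\label{sec:prelim}

A \emph{network} is a directed acyclic graph of input nodes, hidden neurons and output nodes. Each node $v$ other than an input computes
\[ h_v=\sigma_v\Big(b_v+\sum_{v'}W_{vv'}h_{v'}\Big), \]
where $\sigma_v$ is the identity at the outputs. In a \emph{ReLU network}, $\sigma_v=\relu$ at every hidden neuron. The \emph{bit size} of a ReLU network with rational parameters is the length of its description. On bounded integer inputs, such networks and Boolean circuits simulate each other with polynomial overhead.

Let $G$ permute the input coordinates. A network is a \emph{$G$-CNN} if this action extends to an action on all nodes that fixes the outputs and preserves arcs, weights, biases and activations. Then
\begin{equation}\label{eq:equiv}
h_{gv}(gx)=h_v(x).
\end{equation}
This allows any depth, any permutation representations, and skip connections.\footnote{It also covers the signed permutation representations of \cite{ao22,ao23} at twice the size: replace each neuron $\relu(t)$ by the pair $\relu(\pm t)$, so that Eq.~\ref{eq:equiv} holds, and average the weights and biases over $G$.}
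When $G=S_n$ acts on $n\times n$ matrices by relabelling the vertices, a $G$-CNN has \emph{order $3$} if each of its channels is indexed by tuples of at most three vertices, as in~\cite{maron}.

Our data take values in a fixed alphabet of \emph{labels} $\{0,\ldots,\Lambda\}$. Invariance on such data extends to all real inputs.

\begin{lemma}\label{lemma:extend}
Let $S\subseteq\{0,\ldots,\Lambda\}^m$ be $G$-invariant, and suppose a ReLU network computes its indicator on $\{0,\ldots,\Lambda\}^m$. With $O(m)$ more neurons and $O(1)$ more layers, it computes the $G$-invariant function $\relu(1-4\dist_1(x,S))$ on all of $\RR^m$. The construction preserves being a $G$-CNN and having order $3$.
\end{lemma}

A \emph{local quadratic map} is a map $Q:\FF_2^d\to\FF_2^q$, with $d,q\ge1$, whose $\mu$th coordinate is a polynomial of degree at most two, without constant term, in a set $I_\mu$ of one, two or three variables. Since $z_\alpha^2=z_\alpha$, we can write $Q(z)=B(z,z)$, where $B$ is bilinear and $B_\mu$ involves only the coordinates in $I_\mu$.

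These maps encode circuits. Given a circuit $F$ of binary AND gates and NOT gates, take one variable per wire. Take a coordinate $z_\gamma+z_\alpha z_\beta$ for each AND gate, $z_\gamma+z_\alpha$ for each NOT gate, and $z_\gamma$ for each output. Let $c_F$ be the vector that is $0$ at the AND gates and $1$ at the NOT gates. Then
\begin{equation}\label{eq:circuit}
Q(z)=(c_F,t)\iff z\text{ is a run of $F$ with output $t$.}
\end{equation}

\subsection{Classification up to gauge}

Fix $Q$ and an integer $T\ge33$. Let $P$ be the $T\times T$ grid with its unit squares filled in, and let $o$ be one of its vertices. The product $P^2=P\times P$ is a four-dimensional grid. Chains on $P$ have coefficients in $\FF_2^d$, and chains on $P^2$ have coefficients in $\FF_2^q$. For chains $p,p'$ on $P$, define the chain $p\bx p'$ on $P^2$ by $(p\bx p')_{c\times c'}=B(p_c,p'_{c'})$. Then
\begin{equation}\label{eq:leibniz}
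\partial(p\bx p')=\partial p\bx p'+p\bx\partial p'.
\end{equation}

The \emph{gauge group} $\Gamma$ consists of the pairs $(u,w)$, where $u$ is a $1$-chain on $P$ and $w$ is a $2$-chain on $P^2$, with the product
\[ (u,w)(u',w')=(u+u',\;w+w'+u\bx u'). \]
A \emph{twist} is a pair $(a,r)$, where $a$ is a $0$-chain on $P$ and $r$ is a $1$-chain on $P^2$. Its \emph{curvature} is the $0$-chain $\kappa(a,r)=\partial r+a\bx a$. Put
\begin{equation}\label{eq:action}
(a,r)\cdot(u,w)=\big(a+\partial u,\;\; r+\partial w+a\bx u+u\bx(a+\partial u)\big).
\end{equation}

\begin{prop}\label{prop:gauge}
We have:
\begin{enumerate}[label=(\alph*)]
\item Equation~\ref{eq:action} defines a right action of $\Gamma$ that preserves curvature.
\item If $\kappa(a,r)$ is supported on the vertex $o\times o$, then $(a,r)$ lies in the orbit of $(z\,o,0)$, where $z=\sum_j a_j$. In that case $\kappa(a,r)=Q(z)\,(o\times o)$.
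\end{enumerate}
\end{prop}

\subsection{Cohomology}

In~\cite{ao22}, a shallow architecture is a pattern of sign twists modulo sign flips of the neurons, that is, a first cohomology class. The vector $z$ is an object of the same kind. It is what remains of the pattern $a$ modulo the flips $u$, and no single value $a_j$ says anything about it.

The new feature is the central extension $\Gamma$ of the group of flips. The obstruction to lifting a first cohomology class through a central extension is a second cohomology class~\cite[Ch.~I, \S5]{serre}, and for a group of Heisenberg type it is a product. Here the obstruction is $Q(z)$. The curvature displays it at one vertex in a gauge-invariant way. Thus $Q(z)$ is local information, while $z$ is global.

\section{The cost of layerwise equivariance}
\label{sec:cost}

\subsection{From twists to graphs}
\label{sec:graphs}

An element of $\Gamma$ has binary coordinates $u_e^\alpha$ and $w_c^\mu$. Call a set $s$ of coordinates \emph{closed} if, whenever it contains $w^\mu_{e\times f}$ for two edges $e,f$ of $P$, it contains $u_e^\alpha$ and $u_f^\alpha$ for all $\alpha\in I_\mu$. For closed $s$, the product formula makes $\Gamma_s=\FF_2^s$ a group, and restriction $\Gamma\to\Gamma_s$ is a surjective homomorphism. We use four kinds of closed sets, called \emph{sites}:
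\begin{itemize}
\item a \emph{coordinate site} is the closure of a single coordinate;
\item the \emph{vertex site} $(j,\alpha)$, for a vertex $j$ of $P$, is $\{u_f^\alpha: f\ni j\}$;
\item the \emph{edge site} $(\varepsilon,\mu)$, for an edge $\varepsilon=e\times j$ or $j\times e$ of $P^2$, is the closure of $\{w_c^\mu:c\supset\varepsilon\}$;
\item the \emph{check site} $(i\times j,\mu)$, for a vertex $i\times j$ of $P^2$, is the closure of $\{w_c^\mu:c\ni i\times j\}$.
\end{itemize}
List the sites in a fixed order, each of them twice, and regard the two copies as different sites. (The repetition makes certain permutations even.) We write $t\subseteq s$ for inclusion of the coordinate sets. The \emph{shadow} of $s$ is the set of edges $e$ of $P$ such that some $u_e^\alpha$ lies in $s$. A site has at most $48$ coordinates, and its shadow has at most $8$ edges.

Our graphs have the vertex set $\bigsqcup_s\Gamma_s$. Its size $n$ satisfies $T^4\le n=O((d+q)T^4)$. For $\xi\in\Gamma_s$ and $\eta\in\Gamma_t$, the label of the pair $(\xi,\eta)$ has up to three fields:
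\begin{enumerate}[label=(\arabic*)]
\item whether $s$ precedes, equals or follows $t$ in the list;
\item if $t\subseteq s$, the element $\xi|_t\,\eta^{-1}\in\Gamma_t$, written as a bit string;
\item if $\xi=\eta$, whether this vertex is \emph{marked}.
\end{enumerate}
The number of possible labels is an absolute constant, and we number them $0,\ldots,\Lambda$. Fields (1) and (2) form a fixed \emph{scaffold}. We say that $\xi$ \emph{lies over} $\eta$ if field (2) is the identity.

The marks encode a twist. To the vertex site $(j,\alpha)$ we attach the twist coordinate $a_j^\alpha$. To the edge site $(\varepsilon,\mu)$, where $\varepsilon=e\times j$ or $j\times e$, we attach $r_\varepsilon^\mu$ and $a_j^\alpha$ for all $\alpha\in I_\mu$. Let
\[ \delta(u,w)=(0,0)\cdot(u,w)=(\partial u,\;\partial w+u\bx\partial u). \]
The coordinates of $\delta$ attached to a site $s$ depend only on the coordinates in $s$. In the matrix $x(a,r)$, an element $\xi$ of a vertex site or an edge site is marked when $\delta(\xi)$ agrees with $(a,r)$ in the attached coordinates. Nothing else is marked.

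\begin{lemma}\label{lemma:marks}
The marks on a vertex site or an edge site determine the attached coordinates of the twist. For $g\in\Gamma$, right multiplication by $g$ on all the groups $\Gamma_s$ is an even permutation of the vertices, and it carries $x(a,r)$ to $x((a,r)\cdot g)$.
\end{lemma}

For $z\in\FF_2^d$, define
\[ x_z=x(z\,o,0)\in\RR^{n\times n},\qquad X=\bigcup_z S_n\,x_z. \]

\subsection{Local and global correctness}

The \emph{patch} at $s$ is the submatrix on the vertices of all sites $t\subseteq s$. Isomorphisms of patches are understood to preserve sites. A label matrix is \emph{locally correct} if the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item Its vertices can be assigned to the sites, $|\Gamma_s|$ of them to site $s$, so that field (1) is correct and fields (2) and (3) are present exactly where they should be.
\item For every $s$, its patch at $s$ is isomorphic to the patch at $s$ of some $x_z$, where $z$ may depend on $s$.
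\end{enumerate}

\begin{lemma}\label{lemma:local}
A label matrix is locally correct if and only if it belongs to $X$. The isomorphism type of the patch of $x_z$ at the check site $(o\times o,\mu)$ determines $Q_\mu(z)$.
\end{lemma}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
Let $Q$ be a local quadratic map, let $T\ge33$, and let $G=S_n$.
\begin{enumerate}[label=(\alph*)]
\item There is a ReLU $G$-CNN $\Phi$ of order $3$ that outputs $(1,Q(z))$ on the orbit of $x_z$ for every $z$, and outputs $0$ on every label matrix outside $X$.
\item There is a ReLU network $\Psi$, $G$-invariant on all of $\RR^{n\times n}$, that outputs $z$ on the orbit of $x_z$ for every $z$, and outputs $0$ on every label matrix outside $X$.
\item Let $\Theta$ be any $G$-CNN with $N<2^{T/2}$ hidden neurons, with arbitrary real parameters and activations. There is a network $\Theta'$ with at most $N^2$ hidden neurons, the same activations and no greater depth, such that
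\[ \Theta(x_z)=\Theta'(Q(z))\qquad\text{for all }z\in\FF_2^d. \]
\end{enumerate}
The networks $\Phi$ and $\Psi$ have depth $O(1)$ and can be constructed in time $n^{O(1)}$. If $\Theta$ is a rational ReLU network, the bit size of $\Theta'$ is polynomial in $n$ and the bit size of $\Theta$.
\end{thm}

By (b), the graphs $x_z$ are pairwise nonisomorphic. By (a) and (c), the graphs that small $G$-CNNs confuse with $x_z$ are exactly the copies of the $x_{z'}$ with $Q(z')=Q(z)$. Part (c) says more than this. Even when $Q(z)$ determines $z$, a $G$-CNN that outputs $z$ must contain an algorithm for inverting $Q$.

The reason for (c) is that each neuron is attached to few edges of the grid. A gauge transformation moves $z$ from $o$ to a vertex away from those edges, and the trail that it leaves behind depends only on $Q(z)$. No single vertex is out of sight of all neurons. We therefore make several copies of each neuron and let different copies assume different locations for $z$.

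\subsection{When separation power determines cost}

A \emph{problem} is a sequence, indexed by $\ell$, of permutation groups $G$ on $m=\ell^{O(1)}$ coordinates and $G$-invariant functions $f:\{0,\ldots,\Lambda\}^m\to\{0,1\}$. A sequence of rational ReLU networks is \emph{small} if its bit size is $\ell^{O(1)}$. A problem is
\begin{itemize}
\item \emph{easy} if small networks compute $f$ (by Lemma~\ref{lemma:extend}, these may be taken $G$-invariant);
\item \emph{resolved} if there are small $G$-CNNs $\Phi$ such that $\Phi(x)=\Phi(x')$ implies $f(x)=f(x')$, for all $x,x'\in\{0,\ldots,\Lambda\}^m$.
\end{itemize}
A problem computed by small $G$-CNNs has both properties. For the converse, recall that a set \emph{separates} a disjoint pair of languages $(A_0,A_1)$ if it contains $A_1$ and misses $A_0$.

\begin{thm}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
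\item Every easy and resolved problem is computed by small $G$-CNNs.
\item The same holds for those problems on matrices, with $G=S_n$, that are easy in constant depth and resolved in constant depth and order $3$.
\item Every disjoint pair of sets in $\NP/\poly$ is separated by a set in $\PP/\poly$.
\end{enumerate}
\end{thm}

Statement (c) would allow every injective polynomial-size circuit to be inverted in polynomial size, one input bit at a time. See~\cite{gs} for disjoint pairs and their relation to cryptography.

\section{Examples}
\label{sec:examples}

\subsection{A single product}

With $Q=0$, Thm.~\ref{thm:main} reproduces the phenomenon of~\cite{cfi}. The first new case is $Q(z_1,z_2)=z_1z_2$. There are four nonisomorphic graphs. A small $G$-CNN of order $3$ distinguishes $x_{11}$ from every other graph up to isomorphism. No $G$-CNN with fewer than $2^{T/2}$ neurons distinguishes any two of $x_{00}$, $x_{01}$ and $x_{10}$. The network can thus verify that at least one of two bits vanishes without learning which.

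\subsection{Factoring}

Let $A_b$ be the set of pairs $(M,i)$ such that $M$ is a product of two primes and the $i$th bit of the smaller prime is $b$. A separator for $(A_0,A_1)$ factors such integers.

\begin{cor}\label{cor:factor}
There is a sequence of $S_n$-invariant functions on $\RR^{n\times n}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item They are computed by small ReLU networks of constant depth.
\item Each is computed exactly, on all of $\RR^{n\times n}$, by a ReLU $G$-CNN of order $3$.
\item If small $G$-CNNs of any architecture approximate them with error below $1/2$ on the label matrices, then products of two primes can be factored by polynomial-size circuits.
\end{enumerate}
\end{cor}

Factorizations are unique, so $\Phi$ distinguishes each of the hard inputs from every nonisomorphic label matrix. On these inputs the features lose no information at all.

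\subsection{Abelian groups}

The gauge group $\Gamma$ is nilpotent of class at most two. Some noncommutativity in $G$ is necessary.

\begin{prop}\label{prop:abelian}
Every easy and resolved problem whose groups are abelian is computed by small $G$-CNNs.
\end{prop}

This includes exponentially large groups, for which averaging over the group is not available.

\section{Remarks}
\label{sec:remarks}

\subsection{Architecture search}

The program of~\cite{ao22} is to search a space of invariant architectures by moving along inclusions. If factoring is hard, Cor.~\ref{cor:factor} limits any such search that stays among $G$-CNNs. Order $3$ already expresses the target, and no choice of larger representations, more channels or more layers gives a small solution. Yet a small invariant solution lies close by. The network $\Psi$ is built like a $G$-CNN of order $3$, except that it also uses the triangular matrix that compares vertex indices. Its hidden neurons depend on the labelling of the vertices, and this dependence cancels in a final parity.

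\subsection{Counting logic}

Let $C^k$ be first-order logic with counting quantifiers and $k$ variables. On graphs, it distinguishes the same pairs as the $(k-1)$-dimensional Weisfeiler--Leman algorithm~\cite{cfi}. Let $I_k(A)$ be Otto's complete invariant for the $C^k$-equivalence class of a finite structure $A$. To \emph{invert} $I_k$ is to produce, from a string in its image, a structure with that invariant. Write FPC for fixed-point logic with counting.

\begin{cor}\label{cor:logic}
Fix $k\ge3$.
\begin{enumerate}[label=(\alph*)]
\item FPC defines every polynomial-time class of finite structures that is closed under $C^k$-equivalence if and only if every disjoint pair of $\NP$ sets is separated by a set in $\PP$.
\item $I_k$ can be inverted in polynomial time, for every finite relational vocabulary, if and only if $\PP=\NP$.
\item It is $\mathsf{coNP}$-hard to decide whether a given structure is determined up to isomorphism by its $C^k$-equivalence class.
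\end{enumerate}
The hardness statements hold for one fixed vocabulary of arity two.
\end{cor}

Three variables is the first possible case, since inversion and capture hold for $k=2$~\cite{otto}. Part (c) complements~\cite{lrs}, where the problem for fixed $k$ is solved in polynomial time for colour classes of size at most five and for bounded abelian colour classes.

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:main} exhibits a cost of layerwise equivariance that separation power does not measure: the features available to $G$-CNNs can determine the input and still be as hard to decode as an arbitrary circuit is to invert. Theorem~\ref{thm:equiv} identifies the exact complexity hypothesis under which this cost is superpolynomial.

Our inputs are discrete and highly structured, and the constants are very large. We do not claim that the effect occurs in natural data. It would be interesting to know whether it does, and to classify the groups for which it can occur. Groups with abelian Sylow subgroups, which contain no Heisenberg subgroups, are a natural next case.

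\begin{thebibliography}{99}\small
\bibitem{ao22} D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. \emph{NeurIPS}, 2022. arXiv:2205.09219.
\bibitem{ao23} D. Agrawal and J. Ostrowski. Densely connected $G$-invariant deep neural networks with signed permutation representations. \emph{JMLR}, 24, 2023.
\bibitem{ad} M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, 60, 2017.
\bibitem{barcelo} P. Barcel\'o, E. Kostylev, M. Monet, J. P\'erez, J. Reutter and J. P. Silva. The logical expressiveness of graph neural networks. \emph{ICLR}, 2020.
\bibitem{bk} G. B\"okman and F. Kahl. Investigating how ReLU-networks encode symmetries. \emph{NeurIPS}, 2023.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
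\bibitem{chen} Y. Chen, T. Qin, X. Tian, F. He and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. \emph{TMLR}, 2026.
\bibitem{cost} The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
\bibitem{dr} A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. \emph{CSL}, 2007.
\bibitem{dw} A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. \emph{ICALP}, 2020.
\bibitem{dm} J. D. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{gmw} O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity. \emph{J. ACM}, 38, 1991.
\bibitem{gs} J. Grollmann and A. Selman. Complexity measures for public-key cryptosystems. \emph{SIAM J. Comput.}, 17, 1988.
\bibitem{isw} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
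\bibitem{kb} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.}, 8, 1979.
\bibitem{kt} R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. \emph{ICML}, 2018.
\bibitem{lrs} M. Lichter, S. Ra{\ss}mann and P. Schweitzer. Computational complexity of the Weisfeiler--Leman dimension. \emph{CSL}, 2025.
\bibitem{maron} H. Maron, H. Ben-Hamu, N. Shamir and Y. Lipman. Invariant and equivariant graph networks. \emph{ICLR}, 2019.
\bibitem{otto} M. Otto. \emph{Bounded Variable Logics and Counting}. Lecture Notes in Logic 9, Springer, 1997.
\bibitem{pacini} M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
\bibitem{serre} J.-P. Serre. \emph{Galois Cohomology}. Springer, 1997.
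\bibitem{shah} V. Shahverdi, G. L. Marchetti, G. B\"okman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. \emph{ICML}, 2026.
\bibitem{siegel} J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
\end{thebibliography}

\appendix
\part*{Supplementary Material}

\section{Twists and their products}

\begin{proof}[Proof of Lemma~\ref{lemma:extend}]
Let $h$ be the given network. Let $\rho:\RR\to\RR$ be continuous and piecewise linear, and equal to $\lambda$ on $[\lambda-\frac14,\lambda+\frac14]$ for every label $\lambda$. Let $E(x)=\sum_i\dist(x_i,\{0,\ldots,\Lambda\})$. Both $E$ and the entrywise map $\rho$ are computed by one equivariant layer with $O(m)$ neurons. Consider
\[ \relu\big(\min\{h(\rho(x)),1\}-4E(x)\big). \]
If $E(x)\ge\frac14$, this and the claimed function both vanish. Otherwise $\rho(x)$ is the label vector nearest to $x$, and every other label vector is at distance more than $\frac34$. Both functions then equal $1-4E(x)$ if $\rho(x)\in S$, and $0$ if not.
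\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:gauge}]
\textbf{(a)} The product on $\Gamma$ is associative because $\bx$ is bilinear. Act on $(a,r)$ by $(u,w)$ and then by $(u',w')$. The second component is
\[ r+\partial w+\partial w'+a\bx u+u\bx(a+\partial u)+(a+\partial u)\bx u'+u'\bx(a+\partial u+\partial u'). \]
Acting by the product instead, and using Eq.~\ref{eq:leibniz}, gives
\[ r+\partial w+\partial w'+\partial u\bx u'+u\bx\partial u'+a\bx(u+u')+(u+u')\bx(a+\partial u+\partial u'). \]
The two terms $u\bx\partial u'$ cancel, and the expressions agree. The first components clearly agree, so we have an action.

Write $(a',r')=(a,r)\cdot(u,w)$. Then
\[ \partial r'=\partial r+a\bx\partial u+\partial u\bx a',\qquad a'\bx a'=a\bx a+a\bx\partial u+\partial u\bx a'. \]
Adding these gives $\kappa(a',r')=\kappa(a,r)$.

\textbf{(b)} The coefficients of $a+z\,o$ sum to zero and $P$ is connected, so $a+z\,o=\partial u$ for some $u$. Acting by $(u,0)$ gives a twist $(z\,o,r')$ with curvature $\partial r'+Q(z)(o\times o)$. Hence $\partial r'$ is supported on one vertex. The coefficients of a boundary sum to zero, so $\partial r'=0$. Since $P^2$ is contractible, $r'=\partial w$ for some $w$. Acting by $(0,w)$ gives $(z\,o,0)$.
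\end{proof}

\section{The cost of layerwise equivariance}

\subsection{The graphs}

\begin{proof}[Proof of Lemma~\ref{lemma:marks}]
The equations $(\partial u)_j^\alpha=a_j^\alpha$ can be solved by adjusting $u$ on one edge at $j$. On an edge site, the remaining equation can then be solved by adjusting one coordinate $w_c^\mu$. So the marked set is nonempty, and applying $\delta$ to any of its elements gives the attached coordinates.

Right multiplication preserves the scaffold, since $(\xi g)|_t\,(\eta g)^{-1}=\xi|_t\,\eta^{-1}$. It acts in the same way on the two copies of each site, so it is even. By Prop.~\ref{prop:gauge}(a), $\delta(\xi g)=\delta(\xi)\cdot g$. For $g=(u,w)$, Eq.~\ref{eq:action} reads
\[ a'_j=a_j+(\partial u)_j,\quad r'_{j\times e}=r_{j\times e}+(\partial w)_{j\times e}+B(a_j,u_e),\quad r'_{e\times j}=r_{e\times j}+(\partial w)_{e\times j}+B(u_e,a'_j). \]
Thus, for fixed $g$, the coordinates attached to a site are transformed bijectively among themselves. It follows that $\xi$ is marked in $x(a,r)$ if and only if $\xi g$ is marked in $x((a,r)\cdot g)$.
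\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:local}]
We start with two observations.

\emph{Rigidity.} In the scaffold patch at $s$, a vertex $\eta$ is determined by its site and by field (2) of the pair $(1,\eta)$, where $1\in\Gamma_s$ is the identity. Indeed, this field is $\eta^{-1}$.

\emph{Curvature.} The patch at the check site $(i\times j,\mu)$ contains the edge sites $(\varepsilon,\mu)$ for all $\varepsilon\ni i\times j$, and the vertex sites $(i,\alpha)$ and $(j,\alpha)$ for all $\alpha\in I_\mu$. By Lemma~\ref{lemma:marks}, its marks in $x(a,r)$ determine $\kappa(a,r)^\mu_{i\times j}$.

Suppose that the patches of $x_z$ and $x_{z'}$ at $s=(o\times o,\mu)$ are isomorphic. Compose the isomorphism with right multiplication by some $g\in\Gamma$ so that it fixes $1\in\Gamma_s$. By rigidity it becomes the identity. Thus $x_z$ and $x((z'o,0)\cdot g)$ have the same marks on this patch. Comparing curvatures gives $Q_\mu(z)=Q_\mu(z')$. This is the second claim.

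Every member of $X$ is locally correct. Conversely, let $x$ be locally correct.

\textbf{Step 1: choosing origins.} Choose a vertex in the first copy of each coordinate site $\{u_e^\alpha\}$. Next, in the first copy of the coordinate site of each $w_c^\mu$, choose a vertex that lies over the vertices already chosen in its patch. This is possible by (L2), because in the scaffold a vertex is an arbitrary assignment of bits to the coordinates of its site.

Let $s$ be any site. Under an isomorphism given by (L2), the chosen vertices in the patch at $s$ become consistent partial assignments that cover $s$. Hence exactly one vertex $\theta_s$ of site $s$ lies over all of them. If $t\subseteq s$, the vertex of $t$ under $\theta_s$ lies over all chosen vertices in the patch at $t$, as one sees inside the patch at $s$. So that vertex is $\theta_t$.

\textbf{Step 2: relabelling.} Give each vertex $\eta$ of site $t$ the name in $\Gamma_t$ that is inverse to field (2) of $(\theta_t,\eta)$. Fix $s$, take an isomorphism from (L2), and compose it with a right multiplication so that $\theta_s\mapsto1$. Then $\theta_t\mapsto1$ for every $t\subseteq s$, so the isomorphism sends every vertex of the patch to its name.

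The names therefore define a permutation of the vertices. After applying it, each patch of $x$ \emph{equals} the corresponding patch of some $x(a^s,r^s)$, where $(a^s,r^s)$ is gauge equivalent to a twist of the form $(z\,o,0)$. In particular, its curvature is supported on $o\times o$. By (L1), the entries that lie in no patch also agree with the scaffold.

\textbf{Step 3: reading the twist.} Define $a_j^\alpha$ from the marks on the first copy of the vertex site $(j,\alpha)$, and $r_\varepsilon^\mu$ from those on the first copy of the edge site $(\varepsilon,\mu)$. The patch at a site contains both copies of it. The patch at an edge site also contains the vertex sites of its attached coordinates $a_j^\alpha$. Hence $x=x(a,r)$.

By the curvature observation, $\kappa(a,r)^\mu_{i\times j}=\kappa(a^s,r^s)^\mu_{i\times j}$ for $s=(i\times j,\mu)$. So $\kappa(a,r)$ is supported on $o\times o$. Proposition~\ref{prop:gauge}(b) and Lemma~\ref{lemma:marks} now give $x\in X$.
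\end{proof}

\subsection{The two small networks}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
We express local correctness in $C^3$. Let $n_s$ be the number of scaffold vertices in sites that precede $s$. Let $\mathrm{Site}_s(\xi)$ say that exactly $n_s$ vertices precede $\xi$ according to field (1). Condition (L1) says that exactly $|\Gamma_s|$ vertices satisfy $\mathrm{Site}_s$ for each $s$, and that every pair has the fields prescribed by its two sites. This uses two variables.

The patch of $x_z$ at $s$ depends on at most three coordinates of $z$, so (L2) allows at most eight model patches $M$ at $s$. For a vertex $\eta_0$ of $M$ in site $t$, let $\mathrm{Name}_{\eta_0}(\xi,\eta)$ say that $\mathrm{Site}_t(\eta)$ holds and that $x(\xi,\eta)=M(1,\eta_0)$, where $1\in\Gamma_s$. By rigidity, these formulas are mutually exclusive. Given (L1), the patch of $x$ at $s$ is isomorphic to $M$ if and only if some $\xi$ in site $s$ satisfies
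\[ \bigwedge_{\eta_0}\exists^{=1}\eta\;\mathrm{Name}_{\eta_0}(\xi,\eta)\ \wedge\ \bigwedge_{\eta_0,\eta_0'}\forall\eta\,\forall\eta'\Big(\mathrm{Name}_{\eta_0}(\xi,\eta)\wedge\mathrm{Name}_{\eta'_0}(\xi,\eta')\to x(\eta,\eta')=M(\eta_0,\eta_0')\Big). \]
Reusing variables inside the formulas $\mathrm{Site}_t$, this needs three variables. By Lemma~\ref{lemma:local}, each output bit required of $\Phi$ is a Boolean combination of these sentences. With conjunctions and disjunctions of unbounded fan-in, the result has constant depth and can be written down in polynomial time.

We translate formulas into networks in the usual way (cf.~\cite{barcelo}). Each subformula gets $O(1)$ channels, indexed by the values of its free variables. Label tests, connectives and counting quantifiers are combinations of thresholds of integer sums, and for integers $t,\theta$,
\begin{equation}\label{eq:threshold}
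\mathbf 1[t\ge\theta]=\relu(t-\theta+1)-\relu(t-\theta).
\end{equation}
The resulting network is a $G$-CNN of order $3$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Let $x$ be a relabelled copy of $x_z$, fix $\alpha$, and use only the first copies of sites. Each site $\{u_e^\alpha\}$ has two vertices. Select the one whose row in $x$ comes first. Under an isomorphism with $x_z$, the selected vertices define a $1$-chain $\beta$ on $P$ with coefficients in $\FF_2$.

In each vertex site $(j,\alpha)$, exactly one vertex lies over selected vertices in all the sites $\{u_f^\alpha\}$, $f\ni j$. It is unmarked if and only if $(\partial\beta)_j+a_j^\alpha=1$, where $a=z\,o$. The number of these vertices that are unmarked therefore has parity
\[ \sum_j(\partial\beta)_j+\sum_j a_j^\alpha=z_\alpha. \]
They are defined by a formula of constant depth that also uses the order of the rows. The parity of an integer in $[0,n]$ needs one layer of $O(n)$ neurons. Combining this with the test for $X$ from part (a), we obtain a network that computes the indicator of the invariant set $\bigcup_{z:z_\alpha=1}S_nx_z$ on label matrices. Apply Lemma~\ref{lemma:extend} for each $\alpha$.
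\end{proof}

\subsection{The simulator}

We regard $\Gamma$ as a group of permutations of the vertices, as in Lemma~\ref{lemma:marks}. For a set $D$ of edges of $P$, let $\Delta_D$ be the subgroup that acts trivially on every site whose shadow is contained in $D$. It is normal in $\Gamma$.

A \emph{support assignment} for an $S_n$-CNN gives each node $v$ a set $D(v)$ of fewer than $T/2$ edges of $P$, constant on $\Gamma$-orbits, such that $\Delta_{D(v)}$ fixes $v$. For the input node $(\xi,\eta)$ we always take the union of the shadows of the two sites, which has at most $16<T/2$ edges. For an output node we take $\emptyset$.

\begin{lemma}\label{lemma:support}
An $S_n$-CNN with $1\le N<2^{T/2}$ hidden neurons has a support assignment with $2^{|D(v)|}\le N$ for every hidden neuron $v$.
\end{lemma}

\begin{proof}
We use the following consequence of~\cite[Thm.~5.2B]{dm}. If $n>8$ and $1\le t\le n/4$, then every subgroup of $S_n$ of index less than $\binom nt$ contains all even permutations that fix pointwise some set of fewer than $t$ points.

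Let $t$ be the least integer with $256^t>N$. Then $8(t-1)\le\log_2N<T/2$. Since $n\ge T^4\ge256t$, we have $\binom nt\ge(n/t)^t>N$. The stabilizer of a hidden neuron $v$ has index at most $N$. So there is a set $S$ of at most $t-1$ vertices such that $v$ is fixed by every even permutation that fixes $S$ pointwise.

Let $D$ be the union of the shadows of the sites that meet $S$. Then $|D|\le8(t-1)$. The elements of $\Delta_D$ are even and fix $S$ pointwise, so they fix $v$. By normality they fix every neuron in the $\Gamma$-orbit of $v$, and we use $D$ for that whole orbit.
\end{proof}

\begin{lemma}\label{lemma:rewire}
Let $\Theta$ be an $S_n$-CNN with a support assignment. There is a network $\Theta'$ with $\Theta'(Q(z))=\Theta(x_z)$ for all $z$, obtained as follows. Each node $v$ is replaced by at most $2^{|D(v)|}$ copies. A copy keeps the bias, activation and incoming weights of $v$, and reads one copy of each predecessor of $v$. Each copy of an input is a label-valued function of at most one bit of $Q(z)$. The wiring can be found in time polynomial in $n$ and $\sum_v2^{|D(v)|}$.
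\end{lemma}

\begin{proof}
\textbf{Moving the twist.} A \emph{trail to $i$} is a $1$-chain $\pi$ on $P$, with coefficients in $\FF_2$, such that $\partial\pi=o+i$. Fix $z$ and put $y=Q(z)$. Let $x_{z,\pi}$ be the image of $x_z$ under the gauge transformation $(z\pi,0)$. By Lemma~\ref{lemma:marks} and Eq.~\ref{eq:action},
\begin{equation}\label{eq:trail}
x_{z,\pi}=x\big(z\,i,\;\;y\,(o\times\pi+\pi\times i)\big).
\end{equation}
Suppose two trails $\pi,\pi'$ agree on $D$. Then $(z\pi,0)$ and $(z\pi',0)$ have the same restriction to every site whose shadow lies in $D$. Hence
\begin{equation}\label{eq:same}
x_{z,\pi'}\in\Delta_D\,x_{z,\pi}.
\end{equation}

\textbf{Safe vertices.} Let $|D|<T$. Call a vertex of $P$ \emph{$D$-safe} if its row contains no edge of $D$. Some row and some column contain no edge of $D$. So $D$-safe vertices exist, and any two are joined by a path that avoids $D$.

Call $p\in\FF_2^D$ \emph{admissible} if it is the restriction of a trail to a $D$-safe vertex, and fix one such trail $\pi_p$. For a node $v$ and an admissible $p\in\FF_2^{D(v)}$, put
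\[ H_{v,p}(z)=h_v(x_{z,\pi_p}). \]
By Eqs.~\ref{eq:equiv} and~\ref{eq:same}, every trail that restricts to $p$ gives the same value. The pairs $(v,p)$ are the nodes of $\Theta'$. We show that they can be wired to compute $H_{v,p}(z)$ from $y$.

\textbf{Inputs.} Let $v=(\xi,\eta)$, and let $\pi_p$ end at the $D(v)$-safe vertex $i$. The entry at $v$ is constant unless $\xi=\eta$ belongs to a vertex site or an edge site. In that case, let $j$ be the vertex of $P$ in the definition of the site. All edges at $j$ lie in its shadow, and so in $D(v)$. Since $i$ has an edge outside $D(v)$, we get $i\ne j$.

By Eq.~\ref{eq:trail}, the attached coordinates $a_j^\alpha$ therefore vanish. An attached coordinate $r_\varepsilon^\mu$ is $y_\mu$ times a bit that depends only on $\pi_p$. So $H_{v,p}(z)$ is an explicit function of at most one bit of $y$.

\textbf{Other nodes.} Let $v$ be a hidden neuron or an output, let $D=D(v)$, and let $p$ be admissible. For a $\Gamma$-orbit $O$ of nodes, put
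\[ \Sigma_O(x)=\sum_{v'\in O}W_{vv'}h_{v'}(x). \]
An element $g\in\Delta_D$ fixes $v$ and permutes $O$, and so $W_{v,gv'}=W_{vv'}$. With Eq.~\ref{eq:equiv}, this gives $\Sigma_O(gx)=\Sigma_O(x)$.

Let $D'$ be the common value of $D(v')$ for $v'\in O$. Since $|D\cup D'|<T$, there is a $(D\cup D')$-safe vertex $i'$. Add to $\pi_p$ a path that avoids $D$ and leads from the end of $\pi_p$ to $i'$. The result is a trail $\pi'$ that agrees with $\pi_p$ on $D$. Its restriction $p_O$ to $D'$ is admissible. By Eq.~\ref{eq:same},
\[ \Sigma_O(x_{z,\pi_p})=\Sigma_O(x_{z,\pi'})=\sum_{v'\in O}W_{vv'}H_{v',p_O}(z). \]
Summing over the orbits, we obtain
\[ H_{v,p}(z)=\sigma_v\Big(b_v+\sum_O\sum_{v'\in O}W_{vv'}H_{v',p_O}(z)\Big). \]
None of the choices of $\pi_p$, $\pi'$ or $p_O$ depends on $z$. This identity therefore defines the wiring of $\Theta'$.

An output $v$ has $D(v)=\emptyset$ and a single copy. Using the trail $\pi=0$, its value is $h_v(x_z)$, as required. Admissibility can be tested, and all the trails found, by linear algebra over $\FF_2$.
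\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(c)]
Combine Lemmas~\ref{lemma:support} and~\ref{lemma:rewire}; if $N=0$, only the second is needed. There are at most $N^2$ copies of hidden neurons. A function of one bit is affine in that bit, so the copies of the inputs can be absorbed into the weights and biases. Their coefficients are bounded integers, which gives the claim on bit size.
\end{proof}

\subsection{The equivalence}
\label{app:equiv}

\begin{proof}[Proof of Thm.~\ref{thm:equiv}]
Clearly (a) implies (b).

\textbf{(b) implies (c).} Let $A_0,A_1\in\NP/\poly$ be disjoint. For strings $t$ of length $\ell$, let $V_0$ and $V_1$ be polynomial-size verifying circuits, padded to take witnesses $\omega$ of the same length. Consider the circuit
\[ F(b,t,\omega)=\big(t,\;V_b(t,\omega)\big). \]
Let $Q$ be its local quadratic map, with $z_1$ the variable of the wire $b$. Take $T=\ell+33$, so that $n=\ell^{O(1)}$. Define $f(x)=1$ if and only if $x$ is isomorphic to some $x_z$ such that $z_1=1$ and $Q(z)$ has the form $(c_F,t,1)$.

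By Thm.~\ref{thm:main}(a,b), $f$ is easy in constant depth. If $Q(z)=(c_F,t,1)$, then $t\in A_{z_1}$ by Eq.~\ref{eq:circuit}. Since the pair is disjoint, $z_1=1$ holds exactly when $t\in A_1$. So, for every label matrix $x$,
\begin{equation}\label{eq:resolved}
f(x)=1\iff\Phi(x)=(1,c_F,t,1)\text{ for some }t\in A_1.
\end{equation}
Thus $f$ is resolved in constant depth and order $3$.

By (b), small $G$-CNNs $\Theta$ compute $f$. For large $\ell$ they have fewer than $2^{T/2}$ neurons, so Thm.~\ref{thm:main}(c) gives small networks $\Theta'$. If $t\in A_b$, there is a run $z$ with $z_1=b$ and $Q(z)=(c_F,t,1)$. Therefore
\[ \Theta'(c_F,t,1)=\Theta(x_z)=b. \]
The test $\Theta'(c_F,t,1)>\frac12$ has polynomial-size circuits and separates the pair. It is enough for this that $\Theta$ approximates $f$ with error below $\frac12$.

\textbf{(c) implies (a).} Let $f$ be easy and resolved by $\Phi$. On label inputs, every value in $\Phi$ is an integer multiple of $1/M$, where $M$ is the product of the denominators of all parameters. Both $M$ and these values are at most $2^{\ell^{O(1)}}$ in absolute value. After scaling and shifting, their binary digits can be extracted one at a time by Eq.~\ref{eq:threshold}.

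Let $A_b$ consist of the pairs formed by $1^\ell$ and the digits of $\Phi(x)$, over all $\ell$ and all $x$ with $f(x)=b$. These sets are in $\NP/\poly$, with $x$ as the witness, because $f$ is easy. They are disjoint because $\Phi$ resolves $f$. Append to $\Phi$ the digit extraction and a separating circuit, using neurons fixed by $G$. The result is a small $G$-CNN for $f$.
\end{proof}

\section{Examples}

\begin{proof}[Proof of Cor.~\ref{cor:factor}]
Apply the construction of Supp.~\ref{app:equiv} to the factoring pair. The witness is the two primes in nondecreasing order, checked by a deterministic primality test. Let $S=f^{-1}(1)$, and take the function $\relu(1-4\dist_1(x,S))$.

Part (a) follows from Lemma~\ref{lemma:extend}. By Eq.~\ref{eq:resolved}, $\Phi$ followed by a lookup table computes $f$ on label matrices. This is a $G$-CNN of order $3$, so Lemma~\ref{lemma:extend} also gives (b). Under the hypothesis of (c), Supp.~\ref{app:equiv} produces polynomial-size separating circuits, and these compute the bits of the smaller prime.
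\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:abelian}]
Let $\Phi$ resolve $f$, and let $O_1,\ldots,O_J$ be the $G$-orbits of its nodes, including the inputs and outputs. On input $x$, let the \emph{record} of a node $v$ consist of $h_v$ and the $J$ partial sums $\sum_{v'\in O_j}W_{vv'}h_{v'}$. Let $R_i$ be the table of records on $O_i$. The digits of all records are computed equivariantly, as in Supp.~\ref{app:equiv}.

Let $G_{ij}$ be the group induced by $G$ on $O_i\cup O_j$. A transitive abelian permutation group is regular, so $|G_{ij}|\le|O_i||O_j|$. Channels indexed by $G_{ij}$ can thus hold all translates of the pair $(R_i,R_j)$. We find the lexicographically least translate $R^*_{ij}$ digit by digit. At each step we pool the least digit over the surviving translates and discard those with a larger one. This is a small $G$-CNN whose invariant outputs are all the $R^*_{ij}$. The case $i=j$ gives the least translate $R_i^*$ of $R_i$.

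The rest of the computation uses neurons fixed by $G$. It looks for elements $g_i\in G_{ii}$ such that $(g_iR_i^*,g_jR_j^*)$ is a $G$-translate of $R^*_{ij}$ for all $i,j$. The true records provide a solution. Since $G$ is abelian, the permitted pairs $(g_i,g_j)$ form a coset of the subgroup of $G_{ii}\times G_{jj}$ generated by the image of $G$ and the stabilizers of $R_i^*$ and $R_j^*$. This coset can be listed. We therefore have a linear system over finite abelian groups, which is solvable in polynomial time by Smith normal form~\cite{kb}.

Take any solution, and put $R_i'=g_iR_i^*$. Each $R_i'$ is a translate of $R_i$. Hence the input values are labels, every other value is obtained correctly from its partial sums, and the output values are unchanged. Each pair $(R_i',R_j')$ is a translate of $(R_i,R_j)$, so the partial sums are correct too. The tables $R'_i$ are therefore the records of a run of $\Phi$ on some label vector $x'$ with $\Phi(x')=\Phi(x)$. Then $f(x')=f(x)$, and we finish by applying a small network for $f$ to $x'$.
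\end{proof}

\section{Remarks}

We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item The string $I_k(A)$ includes $|A|$ in unary, is definable in FPC and computable in polynomial time, and is the same for two structures exactly when they are $C^k$-equivalent. Every polynomial-time property of $I_k(A)$ is an FPC-definable property of $A$~\cite{otto}.
\item A fixed FPC formula is evaluated on $n$-element structures by a threshold circuit that can be constructed in polynomial time. Its wiring is $S_n$-equivariant, and each gate is indexed by a tuple of elements of bounded length together with data fixed by $S_n$~\cite{otto,ad}.
\end{enumerate}

\begin{proof}[Proof of Cor.~\ref{cor:logic}]
Regard a label matrix as a structure with one binary relation per label. A circuit as in (F2) is an $S_n$-CNN by Eq.~\ref{eq:threshold}. Give each gate the union of the shadows of the sites that meet its tuple. These sets have bounded size, so they form a support assignment once $T$ exceeds a constant that depends on the formula. Lemma~\ref{lemma:rewire} then gives:
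\begin{quote}
$(*)$ For all such $T$, the value on $x_z$ of a fixed FPC sentence, or of a fixed FPC-definable string, can be computed from $Q$, $T$ and $Q(z)$ in time polynomial in $n$.
\end{quote}
The proof of Thm.~\ref{thm:main}(a) gives:
\begin{quote}
$(**)$ A structure that is $C^3$-equivalent to $x_z$ is isomorphic to some $x_{z'}$ with $Q(z')=Q(z)$.
\end{quote}

\textbf{(a)} Suppose disjoint $\NP$ pairs are separable in $\PP$, and let $\mathcal C$ be a polynomial-time class closed under $C^k$-equivalence. The images under $I_k$ of $\mathcal C$ and of its complement are disjoint $\NP$ sets. By (F1), a separator yields an FPC definition of $\mathcal C$.

Conversely, take a disjoint $\NP$ pair, with verifying circuits constructed in polynomial time. Let $f_\ell$ be the functions of Supp.~\ref{app:equiv}. Let $\mathcal C$ consist of the label matrices $x$ with $f_\ell(x)=1$, each together with $\ell$ isolated elements that carry a new unary predicate and record the index. This class is in polynomial time by Thm.~\ref{thm:main}(a,b). It is closed under $C^3$-equivalence, and hence under $C^k$-equivalence, by $(**)$ and Eq.~\ref{eq:resolved}.

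If FPC defines $\mathcal C$, then the argument for $(*)$ applies with the isolated elements held fixed. For large $\ell$, it computes $f_\ell(x_z)$ from $Q(z)$ in polynomial time. Running it on $(c_F,t,1)$ separates the pair.

\textbf{(b)} If $\PP=\NP$, a preimage can be found in polynomial time by (F1). Conversely, suppose $I_k$ can be inverted in polynomial time. Given a circuit $F$ with one output, form $Q$ and put $y=(c_F,1)$. Run the algorithm of $(*)$ for $I_k$ on $y$, run the inverter with a polynomial time limit, and apply $\Psi$. Accept if the result is a vector $z'$ with $Q(z')=y$.

Acceptance implies that $F$ is satisfiable, by Eq.~\ref{eq:circuit}. If $F$ is satisfiable, then $y=Q(z)$ for some $z$, the first step returns $I_k(x_z)$, and $(**)$ shows that we accept. Hence $\PP=\NP$.

\textbf{(c)} Let $C$ be a circuit with $C(0)=0$. Let $F(b)=1$ if $b=0$ or $C(b)=1$, and $F(b)=0$ otherwise. Let $z$ be the run of $F$ on $0$, and construct $x_z$ with $T$ large enough for $(*)$ to apply to $I_k$.

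If $C$ is unsatisfiable, then $z$ is the only solution of $Q(z)=(c_F,1)$. By $(**)$, $x_z$ is then determined by its $C^3$-equivalence class. If $C$ is satisfiable, there is a second solution $z'$. Then $I_k(x_{z'})=I_k(x_z)$ by $(*)$, while $x_{z'}$ and $x_z$ are nonisomorphic by Thm.~\ref{thm:main}(b).
\end{proof}

\end{document}
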